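\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{Stepsize-Aware Thresholds Are Not Enough: The Communication Complexity of Hard-Threshold Compression in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hard-threshold compressor with Error-Feedback runs in time linear in the dimension $d$, and with a suitable threshold it converges as fast as FedAVG. Existing guarantees, however, do not say how much it transmits. We determine its worst-case traffic, optimized over stepsizes and thresholds, up to absolute constants. Consider an $L$-smooth non-convex problem in high dimension with initial gap $\Delta$, noise $\sigma$ and heterogeneity $\zeta$, and let $K=L\Delta/\eps^2$. Reaching an $\eps$-stationary point in $T$ iterations costs each client
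\[
\Theta\Big(dK\Big(1+\frac{\zeta}{\eps}+\frac{K\sigma^2}{\eps^2T}\Big)\Big)
\]
transmitted entries, or the cost of uncompressed training if that is smaller. The lower bound allows arbitrary stepsizes and adaptive thresholds, provided the threshold oscillates at most $K/128$ times. Top-$k$ obeys the same law. With $97K$ oscillations the cost falls to $\Theta(dK)$. For strongly convex problems with the usual decaying stepsize, keeping the $\mathcal{O}(1/T)$ rate with a threshold that rises and then falls costs $\Theta(d\sqrt{T})$ on non-IID data, against $\mathcal{O}(d\log T)$ on IID data.
\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients train a shared model by repeatedly uploading updates to a server \cite{fedavg}. Sparsification shrinks these uploads to their largest entries, and Error-Feedback (EF) stores the other entries for later \cite{scj,sk}. Top-$k$ sends a fixed number of entries. The hard-threshold compressor \cite{strom,sahu} sends those that reach a threshold $\lambda$, which takes one comparison per entry.

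Sahu et al.~\cite{sahu} argued that the hard threshold is the more communication-efficient of the two, and proved a non-convex rate that is unaffected by data heterogeneity. Lu et al.~\cite{lu} then observed that it fails when non-IID data meet a decaying stepsize $\gamma_t$. The compression ratio falls to a critical level, and training stalls. Their remedy, $\gamma$-FedHT, makes the threshold a function of the stepsize that first rises and then falls.

The convergence theorems in both works bound the error in terms of $\lambda$, and neither bounds the traffic. Taken alone, they recommend $\lambda=0$. The question behind these works has therefore stayed open: \textit{how little can a hard-threshold compressor transmit while keeping the accuracy of FedAVG, and which schedule achieves this?}

We answer this question with matching upper and lower bounds. Heterogeneity is absent from the convergence rate of the hard threshold because its cost is paid in traffic. This cost is polynomial in $T$ (Table~\ref{tab}), and no threshold that rises and then falls can avoid it.

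\begin{table}[t]
\caption{Entries sent per coordinate and client to match the rate of FedAVG (dependence on $T$).}
\label{tab}
\centering
\begin{tabular}{llcc}
\toprule
Objective & Threshold & IID & Non-IID\\
\midrule
Non-convex & best unimodal & $\Theta(T^{1/2})$ & $\Theta(T^{3/4})$\\
 & gated & $\Theta(T^{1/2})$ & $\Theta(T^{1/2})$\\
Strongly convex & best unimodal & $\mathcal{O}(\log T)$ & $\Theta(T^{1/2})$\\
 & gated & $\mathcal{O}(\log T)$ & $\mathcal{O}(\log T)$\\
\bottomrule
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{itemize}
\item We find the non-convex communication complexity of hard-threshold compression, tight in every parameter (Theorem~\ref{thm:main}). It yields a formula for the critical compression ratio. We also determine, up to a constant factor, how often a threshold must oscillate to go below that ratio.
\item We prove the same lower bound for Top-$k$ with non-increasing stepsizes (Theorem~\ref{thm:topk}). Thus the two compressors tie at equal traffic in the worst case, and the known compression terms in the rate of Top-$k$ with EF cannot be improved.
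\item In the strongly convex setting of \cite{lu}, we prove an exponential gap between the traffic needed on IID and on non-IID data (Theorem~\ref{thm:sc}).
\end{itemize}

\section{Preliminaries}

\noindent\textbf{The optimization problem:} An even number $n$ of clients minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb{R}^d$, starting from $\x_0=\mathbf{0}$.

\noindent\textbf{Sparsification with Error-Feedback:} At iteration $t=0,\dots,T-1$, client $i$ draws a stochastic gradient $\g_t^i$ at $\x_t$. Starting from the residuals $\e_0^i=\mathbf{0}$, the updates are
\begin{equation}
\begin{aligned}
\vv_t^i&=\e_t^i-\gamma_t\g_t^i, & \hat{\vv}_t^i&=\mathbf{C}(\vv_t^i),\\
\e_{t+1}^i&=\vv_t^i-\hat{\vv}_t^i, & \x_{t+1}&=\x_t+\tfrac1n\textstyle\sum_i\hat{\vv}_t^i .
\end{aligned}
\label{eq:ef}
\end{equation}
The hard-threshold compressor keeps the entries of absolute value at least $\lambda_t\in[0,\infty]$. Top-$k$ keeps the $k$ entries of largest absolute value and breaks ties by index. Eq.~\ref{eq:ef} is the scheme of \cite{lu} with full participation and one local step. Proposition~\ref{prop:local} treats several local steps.

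\noindent\textbf{Traffic:} The traffic per client is $B=\frac1n\sum_{i,t}\E\lVert\hat{\vv}_t^i\rVert_0$. The compression ratio is $\rho=B/(dT)$.

\noindent\textbf{Schedules:} A schedule chooses $\gamma_t\ge0$ and $\lambda_t$, common to all clients. It may be \textit{adaptive}: $(\gamma_t,\lambda_t)$ can be any deterministic function of $t$ and of the absolute values of the entries of all earlier gradients, residuals and messages. We do not charge for collecting this information. A schedule that depends only on $t$ is \textit{predetermined}.

\noindent\textbf{Dips:} A \textit{dip at level} $\theta>0$ is a time span $[s,t]$ with $\lambda_s\ge2\theta$ and $\lambda_t<\theta$. A schedule \textit{has at most $m$ dips} if no run contains $m+1$ disjoint dips at the same level. Small fluctuations of the threshold do not count. We call the threshold \textit{unimodal} if $\{t:\lambda_t\ge\theta\}$ is an interval for every $\theta$. A unimodal threshold has at most one dip. Examples include all monotone thresholds and, for non-increasing stepsizes, the rule of $\gamma$-FedHT,
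\[
\lambda_t^2\propto(w_t+w_t^{-1})^{-1},\qquad w_t=\big(\gamma_t/\sqrt{\gamma_0\gamma_T}\big)^{\alpha}.
\]

\section{Motivation}

This informal section addresses two questions:
\begin{itemize}
\item Why do non-IID data make a threshold expensive?
\item Why can a different stepsize not help?
\end{itemize}

\subsection{One Threshold Serves Quiet and Loud Coordinates}

Suppose the global gradient has norm $\eps$ and is spread over many coordinates. Smoothness guarantees descent only for moves of about $\theta=\eps/(L\sqrt d)$ per coordinate, since a longer move may jump over a valley. These quiet coordinates need about $K$ short moves, and so they need $\lambda_t\lesssim\theta$.

Other coordinates carry local gradients of size $\zeta/\sqrt d$ that cancel across clients. A client cannot see the cancellation. It sends these loud coordinates $\zeta/\eps$ times for each useful move. Smaller stepsizes aim at a smaller $\eps$, so the waste grows as the stepsize decays.

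\subsection{Large Steps and Rare Dips Do Not Help}

Large stepsizes would finish the useful moves in few iterations, but their noise can undo the descent they achieve. A high threshold silences the loud coordinates, and lowering it then releases one useful move cheaply. This saves only one move per dip, out of the $K$ that are needed.

\section{The Gated Stepsize-Aware Threshold}

The discussion suggests that the stepsize should control \textit{when} the threshold is tested, as well as its value. We use the value
\begin{equation}
\lambda_t^2=\frac{\gamma_t\sigma^2}{nLd},
\label{eq:rule}
\end{equation}
and test it about once every $1/(4L\gamma_t)$ iterations. We call this schedule $\gamma$-FedGT (Algo.~\ref{alg}). Between tests the model is fixed and the residuals grow together, so their heterogeneous parts cancel in the average. The cost per iteration is $\mathcal{O}(d)$.

The schedule combines the hard threshold with the familiar idea of growing minibatches \cite{dekel,yujin}. Its role here is to show that our restriction on dips is sharp.

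\begin{algorithm}[t]
\caption{$\gamma$-FedGT}
\label{alg}
\KwIn{non-increasing stepsizes $\gamma_t\le 1/(4L)$}
$\Gamma:=0$\;
\For{$t=0,\dots,T-1$}{
$\Gamma:=\Gamma+\gamma_t$\;
\eIf{$t=T-1$ \textnormal{or} $\Gamma+\gamma_{t+1}>1/(4L)$}{
set $\lambda_t$ by Eq.~\ref{eq:rule}, and set $\Gamma:=0$\;}{
$\lambda_t:=\infty$\;}
apply Eq.~\ref{eq:ef} with threshold $\lambda_t$\;}
\end{algorithm}

At every test but the last, $\gamma_{t+1}\le\Gamma$ gives $\Gamma>1/(8L)$. Hence
\begin{equation}
\#\text{tests}\le1+8L\textstyle\sum_{t<T}\gamma_t .
\label{eq:tests}
\end{equation}
Each test costs a client at most $d$ entries, and each dip ends at a test.

\section{Theoretical Analysis}

\subsection{Regularity Assumptions}

\noindent\textbf{Assumption 1} ($L$-smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

\noindent\textbf{Assumption 2} (Bounded noise). We have $\g_t^i=\nabla f_i(\x_t)+\boldsymbol{\xi}_t^i$. Given the past, the $\boldsymbol{\xi}_t^i$ are independent across clients, have mean zero, and have second moment at most $\sigma^2$. Their laws may vary with $t$ and $i$.

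\noindent\textbf{Assumption 3} (Bounded heterogeneity). For all $\x$,
\[
\tfrac1n\textstyle\sum_i\lVert\nabla f_i(\x)-\nabla f(\x)\rVert^2\le\zeta^2 .
\]
IID data correspond to $\zeta=0$.

\noindent\textbf{Assumption 4} (Bounded gap). $f(\mathbf{0})-\inf f\le\Delta$.

\noindent\textbf{Assumption 5} (Strong convexity). The function $f$ is $\mu$-strongly convex with $\kappa=L/\mu\ge2$. Its minimizer satisfies $\lVert\x^*\rVert\le R\sigma/(\mu\sqrt n)$, where $R\ge1$ and $\sigma>0$.

A method is \textit{$\eps$-accurate} if $\min_{t\le T}\E\lVert\nabla f(\x_t)\rVert^2\le\eps^2$ on every instance satisfying Assumptions 1--4. Let $B_m^*$ be the infimum of the worst-case traffic over $\eps$-accurate hard-threshold schedules with at most $m$ dips. Define
\begin{gather*}
K=\frac{L\Delta}{\eps^2},\qquad T_0=K\Big(1+\frac{\sigma^2}{n\eps^2}\Big),\\
\Psi=K\Big(1+\frac{\zeta}{\eps}\Big)+\frac{K^2\sigma^2}{\eps^2T}.
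\end{gather*}
Here $T_0$ is the order of the iteration complexity without compression. We write $\asymp$ for equality up to absolute constants, and $c$ for a positive absolute constant.

\subsection{Communication Complexity}

\begin{theorem}[Non-convex traffic of the hard threshold]
\label{thm:main}
Let $K\ge128$, $T\ge72T_0$ and $d\ge4nT$. Then
\[
B_m^*\asymp
\begin{cases}
d\,\min\{T_0,\Psi\} & \text{if } 1\le m\le K/128,\\
d\,K & \text{if } m\ge97K.
\end{cases}
\]
The upper bounds hold in every dimension. The first is attained by a constant threshold and the second by $\gamma$-FedGT.
\end{theorem}

\begin{remark}[The critical ratio]
Let $\sigma^2\ge n\eps^2$ and $T=\lceil72T_0\rceil$, so that training runs at the speed of FedAVG, whose stepsize is $\gamma\asymp n\eps^2/(L\sigma^2)$. With few dips, the smallest safe compression ratio is
\[
\rho^*\asymp\min\Big\{1,\ nL\gamma+\frac{\zeta}{\sigma}\sqrt{nL\gamma}\Big\}.
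\]
It is attained by a threshold of the order given in Eq.~\ref{eq:rule}. So the ratio may shrink like $\gamma$ on IID data, but only like $\sqrt\gamma$ on non-IID data. The falling branch of $\gamma$-FedHT with $\alpha=1$ has the same shape $\lambda^2\propto\gamma$. Gating lowers the ratio to order $L\gamma$.
\end{remark}

\begin{remark}[Low dimension]
\label{rem:low}
Suppose that all stepsizes are at most $32n\eps^2/(L\sigma^2)$, and that there are at most $K/128$ dips. Then the lower bound $cd\min\{T_0,K(1+\zeta/\eps)\}$ holds for every $d\ge4$, on an instance with exact gradients.
\end{remark}

\begin{proposition}[Local steps]
\label{prop:local}
Let each client take $E$ local SGD steps per round and compress at the end of the round, as in \cite{lu}. Suppose that the stepsizes of each round sum to at most $1/L$, that its threshold is chosen at its start, and that these thresholds have at most $K/128$ dips. Under the hypotheses of Theorem~\ref{thm:main}, an $\eps$-accurate schedule has worst-case traffic at least $cd\min\{T_0/E,\Psi\}$.
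\end{proposition}

\begin{theorem}[Non-convex traffic of Top-$k$]
\label{thm:topk}
Let $K\ge128$ and $T\ge72T_0$. If $k\le d/16$ and Top-$k$ is $\eps$-accurate with predetermined non-increasing stepsizes, then $kT\ge cd\Psi$. Conversely, if $kT\ge2000d\Psi$, it is $\eps$-accurate with a constant stepsize.
\end{theorem}

\begin{remark}
The converse is the known rate of EF \cite{stich}, and we include its short proof. The lower bound is the new part.
\end{remark}

\begin{theorem}[Strongly convex traffic]
\label{thm:sc}
Consider the instances satisfying Assumptions 1--3 and 5. Let $d,T\ge2$ and $\gamma_t=\frac{3}{\mu(t+b)}$ with $b=12\kappa$. Below, $C$ depends only on $\kappa$ and $R$.

(a) With the threshold of Eq.~\ref{eq:rule} at every iteration, we have $\E\lVert\x_T-\x^*\rVert^2\le C\sigma^2/(\mu^2nT)$ and
\[
B\le Cd\big(\tfrac{\zeta}{\sigma}\sqrt{nT}+n\log T\big).
\]

(b) Let $A\ge1$ and $T\ge1600A$. Suppose a predetermined unimodal threshold guarantees $\E\lVert\x_T-\x^*\rVert^2\le A\sigma^2/(\mu^2nT)$ on every instance. Then on some instance
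\[
B\ge c_A\,d\min\big\{T,\tfrac{\zeta}{\sigma}\sqrt{nT}\big\}-d,
\]
where $c_A>0$ depends only on $A$.

(c) $\gamma$-FedGT satisfies the error bound of (a) with $B\le Cd\log T$, for every $\zeta$.
\end{theorem}

\subsection{Three Lemmas}

The first lemma is the standard virtual-sequence argument \cite{sk}. Let $\bar\e_t=\frac1n\sum_i\e_t^i$ and $\tilde\x_t=\x_t+\bar\e_t$, so that $\tilde\x_{t+1}=\tilde\x_t-\frac{\gamma_t}{n}\sum_i\g_t^i$. A \textit{batch} is a fixed interval of iterations in which nothing can be sent before the last one. A single iteration is a batch.

\begin{lemma}
\label{lem:descent}
Let $\{s,\dots,t-1\}$ be a batch whose predetermined stepsizes have sum $\Gamma\le1/(4L)$ and sum of squares $Q$. Then
\begin{equation}
\begin{aligned}
\E f(\tilde\x_t)\le{}&\E f(\tilde\x_s)-\tfrac{\Gamma}{4}\E\lVert\nabla f(\x_s)\rVert^2\\
&+\tfrac{\Gamma L^2}{2}\E\lVert\bar\e_s\rVert^2+\tfrac{LQ\sigma^2}{2n}.
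\end{aligned}
\label{eq:nc}
\end{equation}
Under Assumption 5, $r_t=\E\lVert\tilde\x_t-\x^*\rVert^2$ satisfies
\begin{equation}
r_t\le(1-\tfrac34\mu\Gamma)r_s+\tfrac{11}{2}\Gamma L\,\E\lVert\bar\e_s\rVert^2+\tfrac{Q\sigma^2}{n}.
\label{eq:sc}
\end{equation}
\end{lemma}

\begin{proof}
Put $\g=\nabla f(\x_s)$. Then $\tilde\x_t$ equals $\tilde\x_s-\Gamma\g$ plus centered noise of variance at most $Q\sigma^2/n$. Eq.~\ref{eq:nc} follows from smoothness and
\[
2\langle\nabla f(\tilde\x_s),\g\rangle\ge\lVert\g\rVert^2-L^2\lVert\bar\e_s\rVert^2 .
\]

For Eq.~\ref{eq:sc}, put $F=f(\x_s)-f(\x^*)$. Strong convexity and $\lVert\g\rVert^2\le2LF$ give
\begin{gather*}
2\langle\g,\x_s-\x^*\rangle\ge F+\tfrac32\mu\lVert\x_s-\x^*\rVert^2,\\
-2\langle\g,\bar\e_s\rangle\le\tfrac F2+4L\lVert\bar\e_s\rVert^2,\qquad
\Gamma\lVert\g\rVert^2\le\tfrac F2 .
\end{gather*}
Insert these in the expansion of $\lVert\tilde\x_s-\Gamma\g-\x^*\rVert^2$, and use $\lVert\x_s-\x^*\rVert^2\ge\frac12\lVert\tilde\x_s-\x^*\rVert^2-\lVert\bar\e_s\rVert^2$.
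\end{proof}

\begin{lemma}[Counting transmissions]
\label{lem:count}
(a) Suppose a predetermined schedule has $\lambda_t\ge\lambda>0$ on an interval $I$. Then the traffic during $I$ is at most
\[
d+\frac{2\sqrt d}{\lambda}\sum_{t\in I}\gamma_t\big(\zeta+\E\lVert\nabla f(\x_t)\rVert\big)+\frac{4\sigma^2}{\lambda^2}\sum_{t\in I}\gamma_t^2 .
\]
(b) Let $\lambda_t<\theta$ on a set $U$ of iterations. Suppose one coordinate of $\g_t^i$ equals a constant of absolute value $z$ for all $t\le\max U$. Then client $i$ sends it at least $\frac12\big(\sum_{t\in U}\min\{1,z\gamma_t/\theta\}-1\big)$ times.
\end{lemma}

\begin{proof}
(a) Fix a client and a coordinate. Each entry sent in $I$, except the first, equals $D+N$, where $D$ and $N$ are the gradient and noise contributions since the previous transmission. From $|D+N|\ge\lambda$ we get
\[
1\le2|D|/\lambda+4N^2/\lambda^2 .
\]
The $N$ are increments of a martingale between successive stopping times. Their squares therefore have expected sum at most the variance of that martingale over $I$. Sum over coordinates, average over clients, and use $\frac1n\sum_i\lVert\nabla f_i\rVert_1\le\sqrt d(\zeta+\lVert\nabla f\rVert)$.

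(b) Scan $U$ in order, and close a group as soon as its terms $\min\{1,z\gamma_t/\theta\}$ sum to at least $1$. Closed groups have sum below $2$, and the remainder has sum below $1$. Over the span of a closed group, the coordinate accumulates at least $\theta$ with a constant sign. It is therefore sent within that span.
\end{proof}

The last lemma is a special case of known interpolation results \cite{thg,ds}. We give the convex-envelope proof (cf.~\cite{alm}).

\begin{lemma}
\label{lem:interp}
Suppose a vector $\g$ and finitely many pairs $(\y_j,\phi_j)$ satisfy, for all $j,l$,
\begin{equation}
|\phi_l-\phi_j-\langle\g,\y_l-\y_j\rangle|\le\tfrac L4\lVert\y_l-\y_j\rVert^2 .
\label{eq:interp}
\end{equation}
Then some $L$-smooth function $f$ has $f(\y_j)=\phi_j$ and $\nabla f(\y_j)=\g$ for all $j$, and $f\ge\min_j\phi_j-\lVert\g\rVert^2/(2L)$.
\end{lemma}

\begin{proof}
Define $q_j$, $\mathbf{c}_j$ and $\beta_j$ by
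\begin{align*}
q_j(\y)&=\phi_j+\langle\g,\y-\y_j\rangle+\tfrac L2\lVert\y-\y_j\rVert^2+\tfrac L2\lVert\y\rVert^2\\
&=L\lVert\y-\mathbf{c}_j\rVert^2+\beta_j .
\end{align*}
Let $H(\y)$ be the minimum of $L\lVert\y-\sum_j\pi_j\mathbf{c}_j\rVert^2+\sum_j\pi_j\beta_j$ over probability vectors $\pi$. This is the Moreau envelope of a convex function, so it is convex and $2L$-smooth. Hence $f=H-\frac L2\lVert\cdot\rVert^2$ is $L$-smooth.

Clearly $H\le q_j$. Also, a convex function below all the $q_j$ is below $H$. To see this, apply Jensen's inequality with weights $\pi_j$ to the points $\mathbf{c}_j+\y-\sum_l\pi_l\mathbf{c}_l$.

Let $\ell_j=q_j-L\lVert\cdot-\y_j\rVert^2$ be the tangent plane of $q_j$ at $\y_j$. By Eq.~\ref{eq:interp},
\begin{align*}
q_l(\y)-\ell_j(\y)={}&\phi_l-\phi_j-\langle\g,\y_l-\y_j\rangle\\
&+\tfrac L2\big(\lVert\y-\y_l\rVert^2+\lVert\y-\y_j\rVert^2\big)\ge0 .
\end{align*}
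Thus $\ell_j\le H\le q_j$, which fixes the value and the gradient at $\y_j$. Finally, the convex function $\min_j\phi_j-\lVert\g\rVert^2/(2L)+\frac L2\lVert\cdot\rVert^2$ is below all the $q_j$, which gives the lower bound on $f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Upper bounds.} Take $\gamma=12\Delta/(\eps^2T)$. Then $L\gamma=12K/T\le1/6$ and $L\gamma\sigma^2/n\le\eps^2/6$. Summing Eq.~\ref{eq:nc} over batches gives
\begin{equation}
G:=\frac1T\sum_{t<T}\E\lVert\nabla f(\x_t)\rVert^2\le\frac23\eps^2+2L^2V,
\label{eq:rate}
\end{equation}
where $V$ is the average of $\E\lVert\bar\e_s\rVert^2$ over batch starts, weighted by batch length. If each batch ends with a threshold of at most $\lambda=\eps/(L\sqrt{6d})$, then $V\le d\lambda^2$ and $G\le\eps^2$. We use this in three ways.
\begin{itemize}
\item With $\lambda_t\equiv\lambda$, Lemma~\ref{lem:count}(a) gives
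\[
B\le d+59dK(1+\zeta/\eps)+3456\,dK^2\sigma^2/(\eps^2T).
\]
\item With $\lambda_t\equiv0$, use the stepsize for the horizon $\lceil72T_0\rceil$ and zero stepsizes afterwards. This gives $B\le d\lceil72T_0\rceil$.
\item For $\gamma$-FedGT, the threshold in Eq.~\ref{eq:rule} is at most $\lambda$. By Eq.~\ref{eq:tests} there are at most $97K$ dips, and $B\le97dK$.
\end{itemize}

\noindent\textbf{Lower bounds, Step 1: a scripted run.} Fix an $\eps$-accurate schedule. Let $d_1=\lfloor d/4\rfloor\ge nT$ and
\[
a=\frac{2\eps}{\sqrt{d_1}},\quad z=\frac{\zeta}{\sqrt{d_1}},\quad\theta=\frac{8a}{L},\quad\gamma_c=\frac{32n\eps^2}{L\sigma^2},
\]
with $\gamma_c=\infty$ if $\sigma=0$. We feed the method vectors $\g_t^i$ that ignore $\x_t$. They are supported on four blocks of $d_1$ coordinates.
\begin{itemize}
\item \textit{Signal.} Every entry is $-a$. Call this part $\g^\circ$, so that $\lVert\g^\circ\rVert=2\eps$.
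\item \textit{Drift.} Every entry is $(-1)^iz$.
\item \textit{Noise.} If $\lambda_t<2\theta$ and $\gamma_t>0$, the first $\lfloor d_1p_t\rfloor$ entries are $\pm2\theta/\gamma_t$, where $p_t=\min\{1,\gamma_t^2\sigma^2/(8d_1\theta^2)\}$.
\item \textit{Markers.} One coordinate is reserved for each pair $(t,i)$. If $\gamma_t>\gamma_c$, its entry in $\g_t^i$ is $\pm\sigma/\sqrt2$.
\end{itemize}
All other entries are zero, and the signs $\pm$ are independent and fair. The last two blocks have mean zero and total squared norm at most $\sigma^2$.

Noise entries are sent at once, and each marker receives at most one input. By induction, all absolute values seen by the schedule are deterministic. So are $\gamma_t$, $\lambda_t$ and all transmission times. All clients send the same signal entries, so each signal coordinate of $\x_t$ increases by exactly the entry sent.

\noindent\textbf{Step 2: an objective that produces the script.} Call a sent signal entry \textit{short} if it is below $\theta$, and \textit{long} otherwise. Let $M_t$ be the sum of the short entries that one client sends before iteration $t$. Let $N_t$ be the squared norm of the marker block of $\x_t$. Both are deterministic. Put
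\[
c_t=aM_t-\tfrac L4N_t .
\]
Let $t^*$ be the first $t<T$ with $c_{t+1}>\Delta/2$, or $t^*=T$ if there is none.

For each $t\le t^*$ and each outcome of the signs, project $\x_t$ onto the signal and marker blocks, and give this point the value $-c_t$. We verify Eq.~\ref{eq:interp} with $\g=\g^\circ$.

Take points $\y,\y'$ from times $s\le t$, possibly with different signs, and let $\phi,\phi'$ be their values. Let $X_j$ be the sum of the long entries sent in signal coordinate $j$ during $[s,t)$. Then
\begin{equation}
\phi'-\phi-\langle\g^\circ,\y'-\y\rangle=a\textstyle\sum_jX_j+\tfrac L4(N_t-N_s)\ge0 .
\label{eq:offset}
\end{equation}
Signal coordinate $j$ differs by at least $X_j$. Since $X_j=0$ or $X_j\ge\theta$, we have $aX_j\le\frac L4X_j^2$. A marker sent during $[s,t)$ is zero in $\y$, so the markers contribute at least $N_t-N_s$ to $\lVert\y'-\y\rVert^2$. This proves Eq.~\ref{eq:interp}.

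Lemma~\ref{lem:interp} gives an $L$-smooth $f$ that depends only on these two blocks, with $f(\mathbf{0})=0$ and $f\ge-\Delta/2-2\eps^2/L\ge-\Delta$. Define
\[
f_i(\x)=f(\x)+(-1)^iz\textstyle\sum_{j\in\text{drift}}x_j ,
\]
and let $\boldsymbol{\xi}_t^i$ be the scripted noise and marker blocks. Assumptions 1--4 hold. By induction, the true run follows the script through iteration $t^*$, and $\lVert\nabla f(\x_t)\rVert=2\eps$ for all $t\le t^*$. Accuracy forces $t^*<T$, so $c_{t^*+1}>\Delta/2$.

Each sent entry adds less than $a\theta=32\eps^2/(Ld_1)$ to $c_t$. Hence, whatever the number of dips,
\begin{equation}
B\ge d_1K/64\ge d_1\ge T .
\label{eq:dK}
\end{equation}
This proves the second case of the theorem.

\noindent\textbf{Step 3: many small steps have a low threshold.} Now let $m\le K/128$. Cut the iterations $0,\dots,t^*$ into \textit{cycles}, each ending with a transmission of the signal block. A cycle whose stepsizes sum to $S$ sends entries of size $aS$. Call it short if $S<8/L$. A short cycle adds $4\eps^2S$ to $aM_t$ and ends at a threshold below $\theta$. Other cycles add nothing.

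Consider an iteration of a short cycle with $\gamma_t>\gamma_c$. Since $d_1\ge nT_0\ge\sigma^2/\eps^2$, its markers have size
\[
\frac{\gamma_t\sigma}{\sqrt2}\ge\frac{16\eps^2}{L\sigma}\ge\frac{16\eps}{L\sqrt{d_1}}=\theta .
\]
They are therefore sent by the end of the cycle. These $n$ markers add $L\gamma_t^2\sigma^2/(8n)\ge4\eps^2\gamma_t$ to $\frac L4N_t$, which cancels the contribution of this iteration to $c_{t^*+1}$.

Write $\eta_t=L\gamma_t$. Since $c_{t^*+1}>\Delta/2$, the iterations in short cycles with $\gamma_t\le\gamma_c$ have $\sum\eta_t>K/8$. Let $U$ be the set of those that also have $\lambda_t<2\theta$. A short cycle that contains a threshold of at least $2\theta$ contains a dip at level $\theta$. Such cycles account for at most $8m\le K/16$ of the sum. Thus
\begin{equation}
\sum_{t\in U}\eta_t\ge\frac{K}{16},\quad
\max_{t\in U}\eta_t\le\min\Big\{8,\frac{32n\eps^2}{\sigma^2}\Big\}\le\frac{40K}{T_0}.
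\label{eq:U}
\end{equation}

\noindent\textbf{Step 4: these steps are expensive.} Apply Lemma~\ref{lem:count}(b) at level $2\theta$ to the signal block or the drift block, whichever has larger entries. We have $\max\{a,z\}\gamma_t/(2\theta)\ge\eta_t(1+\zeta/\eps)/48$. Together with $B\ge d_1$, this gives
\[
3B\ge d_1\textstyle\sum_{t\in U}\min\{1,\ \eta_t(1+\zeta/\eps)/48\}.
\]
The noise block costs at least $d_1\sum_{t\in U}p_t-T$. Together with $B\ge T$, this gives
\[
2B\ge d_1\textstyle\sum_{t\in U}\min\{1,\ \eta_t^2\sigma^2/(2048\eps^2)\}.
\]
Adding the two bounds,
\begin{equation}
5B\ge\frac{d_1}{2048}\sum_{t\in U}\min\Big\{1,\ \eta_t\Big(1+\frac\zeta\eps\Big)+\frac{\eta_t^2\sigma^2}{\eps^2}\Big\}.
\label{eq:sum}
\end{equation}

Let $U_1\subseteq U$ be the set on which the minimum equals $1$. If $\sum_{U_1}\eta_t\ge K/32$, then $|U_1|\ge T_0/1280$ by Eq.~\ref{eq:U}. Otherwise $\sum_{U\setminus U_1}\eta_t\ge K/32$, and Cauchy--Schwarz gives $\sum_{U\setminus U_1}\eta_t^2\ge K^2/(1024T)$. The sum in Eq.~\ref{eq:sum} is then at least $\Psi/1024$. In both cases $B\ge cd\min\{T_0,\Psi\}$. \hfill$\square$

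For Remark~\ref{rem:low}, omit the noise and marker blocks. No iteration has $\gamma_t>\gamma_c$, so Eq.~\ref{eq:U} still holds. The first bound of Step 4 and the same two cases give the claim.

\subsection{Proof of Proposition~\ref{prop:local}}

Let $\lambda_t$ be the threshold of the round that contains $t$. Use the same script, but cap $p_t$ at $1/E$ and place the noise entries of the $E$ iterations of a round on disjoint coordinates. They are sent at the end of that round.

Step 2 must now also interpolate the local iterates. Give a projected local iterate $\y$ the value $-c_s+\langle\g^\circ,\y-\x_s\rangle$, where $s$ is the start of its round. Eq.~\ref{eq:offset} is unchanged, with $s,t$ the starts of the two rounds.

Local steps raise a signal coordinate by at most $a/L$. So coordinate $j$ differs by at least $X_j-a/L$, and $aX_j\le\frac L4(X_j-a/L)^2$ whenever $X_j\ge8a/L$. A marker of size $w$ that is sent between the two points has absolute value $w/n$ at the later one, and $0$ or $w$ at the earlier one. Since $n\ge2$, it still differs by at least $w/n$. Thus Eq.~\ref{eq:interp} holds, and $f\ge-\Delta/2-6\eps^2/L\ge-\Delta$.

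Step 3 is unchanged. In Step 4, apply Lemma~\ref{lem:count}(b) with each round as one iteration, and use $\min\{1,\sum_tu_t\}\ge\sum_t\min\{1/E,u_t\}$ for $E$ nonnegative terms. Eq.~\ref{eq:sum} follows with the cap $1$ replaced by $1/E$. The same two cases finish the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:topk}}

\noindent\textbf{Lower bound.} Use the signal and drift blocks above, and no markers. Note that $k\le d_1/2$. At each iteration, put $\pm\sigma/\sqrt{k+1}$ on the first $k+1$ noise coordinates with zero residual, or on all such coordinates if there are fewer.

All absolute values are again deterministic, and they are equal across clients. Step 2 therefore applies and gives $aM_T>\Delta/2$. As in Eq.~\ref{eq:dK}, we obtain $kT\ge d_1K/64$.

Suppose that no short entry is sent while $\gamma_t\ge\gamma^\circ$, for some $\gamma^\circ$. The stepsizes are non-increasing. Hence, in each signal coordinate, all short entries after the first consist of steps with $\gamma_t<\gamma^\circ$. This gives
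\[
\Delta/2<ad_1(\theta+aT\gamma^\circ)=32\eps^2/L+4\eps^2T\gamma^\circ .
\]
Since $K\ge128$, it follows that $LT\gamma^\circ\ge K/16$. A sent entry is at least as large as any unsent one, and this provides two choices of $\gamma^\circ$.

\noindent$\bullet$ \textit{Drift.} We may assume $z>a$, since otherwise $\zeta\le2\eps$. Let $W=\lfloor d_1/(2k)\rfloor\ge d_1/(4k)$. Some drift coordinate is selected in none of the iterations $\max\{0,t-W+1\},\dots,t$. If $t<W$, it exceeds every nonzero signal entry, so none is sent. Otherwise its size is at least $zW\gamma_t$. We can take $\gamma^\circ=\theta/(zW)$, which gives $kT\ge cdK\zeta/\eps$.

\noindent$\bullet$ \textit{Noise.} Let $\sigma>0$. At least $k+1$ noise entries have size at least $\gamma_t\sigma/\sqrt{2k}$, and one of them is unsent. We can take $\gamma^\circ=\theta\sqrt{2k}/\sigma$, which gives $kT\ge cdK^2\sigma^2/(\eps^2T)$.

The three bounds together give $kT\ge cd\Psi$.

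\noindent\textbf{Upper bound.} With $\delta=k/d$, Top-$k$ leaves at most a fraction $1-\delta$ of the squared norm. Young's inequality gives
\[
\E\lVert\e_{t+1}^i\rVert^2\le(1-\tfrac\delta2)\E\lVert\e_t^i\rVert^2+\tfrac{2\gamma^2}{\delta}\E\lVert\nabla f_i(\x_t)\rVert^2+\gamma^2\sigma^2 .
\]
Summing, $V\le4\gamma^2(G+\zeta^2)/\delta^2+2\gamma^2\sigma^2/\delta$. With $L\gamma=12K/T$ and $\delta\ge2000\Psi/T$, we get $2L^2V\le0.001(G+\eps^2)+0.29\eps^2$. Eq.~\ref{eq:rate} then yields $G\le\eps^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sc}}

\noindent\textbf{Parts (a) and (c).} Let $v=\max\{bR^2,63\}\,\sigma^2/(\mu^2n)$. We show by induction that $r_t\le v/(t+b)$ at every batch boundary. This holds at $t=0$. For a batch $[s,t)$, we have $\lVert\bar\e_s\rVert^2\le\frac{13}{12}\gamma_s\sigma^2/(nL)$ and $Q\le\Gamma\gamma_s$. The last two terms of Eq.~\ref{eq:sc} thus total at most $7\Gamma\gamma_s\sigma^2/n$. Hence
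\[
r_t\le\frac{v}{s+b}-\sum_{q=s}^{t-1}\frac{2v-63\sigma^2/(\mu^2n)}{(s+b)(q+b)}\le\frac{v}{t+b},
\]
where the last step uses $s+b\le q+b+1$ and telescopes. At these times,
\[
\E\lVert\x_t-\x^*\rVert^2\le2r_t+2\E\lVert\bar\e_t\rVert^2\le3v/(t+b).
\]
This proves both error bounds, and Eq.~\ref{eq:tests} completes (c).

In (a), every $t$ is a batch boundary, so $\E\lVert\nabla f(\x_t)\rVert\le L\sqrt{3v/(t+b)}$. Split the iterations into $\mathcal{O}(\log T)$ intervals on which $t+b$ at most doubles. Applying Lemma~\ref{lem:count}(a) to each gives
\[
B\le Cd\log T+Cd\sum_{t<T}\Big(\frac{\zeta}{\sigma}\sqrt{\frac{n}{t+b}}+\frac{n}{t+b}\Big),
\]
which proves (a).

\noindent\textbf{Part (b).} Let $A'=100A$, $d_1=\lfloor d/2\rfloor$ and $z=\zeta/\sqrt{d_1}$. Define $\delta>0$ by $d_1\delta^2=A'\sigma^2/(\mu^2nT)$. For $h\in\{\mu,2\mu\}$, let $f$ be the sum of $\frac h2(x_j-\delta)^2$ over $d_1$ signal coordinates and of $\frac\mu2x_j^2$ over the rest. To obtain $f_i$, add $(-1)^izx_j$ on $d_1$ of the remaining coordinates. The messages in these drift coordinates cancel. The coordinates therefore stay at zero, and their local gradients are constant.

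We hide the signal at first, using the rare-spike noise of \cite{arjevani}. Let $p=4A'/(nT)$ and $J=\lfloor T/(8A')\rfloor\ge T/(16A')$. For $t<J$, each client adds one random number to all its signal entries. The number is $h\delta$ with probability $1-p$, and $-h\delta(1-p)/p$ otherwise. There is no other noise. The mean is zero, and the variance is at most $d_1h^2\delta^2/p\le\sigma^2$.

With probability at least $1-nJp\ge1/2$, the second value never occurs. On this event the signal coordinates and their residuals are zero at time $J$. Each of them then satisfies
\begin{equation}
|x_{T,j}-\delta|=\delta\textstyle\prod_l|1-hS_l|,
\label{eq:prod}
\end{equation}
where the $S_l$ are the stepsize sums of the cycles completed after time $J$, with the first cycle starting at $J$.

Let $\theta=7\delta\ln(16A')$ and $U=\{t\in[J,T):\lambda_t<\theta\}$. We claim that $\sum_{t\in U}\gamma_t>1/(16\mu)$. Suppose not. By unimodality, $I=[J,T)\setminus U$ is an interval. Let $S$ be its stepsize sum, and choose $h\in\{\mu,2\mu\}$ with $|1-hS|\ge1/3$.

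Cycles completed before $I$ have $hS_l\le1/8$, so $|x_{t,j}-\delta|\le\delta$ when $I$ begins. Until the next transmission, the residual is at most
\[
h\delta\textstyle\sum_{J\le t<T}\gamma_t\le6\delta\ln(T/J)<\theta .
\]
Hence no signal entry is sent during $I$. At most one completed cycle meets $I$, and it contains $I$. Its factor in Eq.~\ref{eq:prod} is at least $1/3-1/8$. The other factors have product at least $7/8$. Therefore $|x_{T,j}-\delta|\ge\delta/6$, and
\[
\E\lVert\x_T-\x^*\rVert^2\ge d_1\delta^2/72>A\sigma^2/(\mu^2nT).
\]
This contradiction proves the claim.

On $U$ we have $\gamma_t\le3/(\mu J)$. The claim then gives
\[
\sum_{t\in U}\min\Big\{1,\frac{z\gamma_t}{\theta}\Big\}\ge\min\Big\{\frac{J}{48},\ \frac{\zeta\sqrt{nT}}{112\,\sigma\sqrt{A'}\ln(16A')}\Big\}.
\]
Applying Lemma~\ref{lem:count}(b) to the drift coordinates completes the proof. \hfill$\square$

\section{Related Works}

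\noindent\textbf{Hard-threshold compression:} Threshold sparsification with error accumulation appears in \cite{strom}. Sahu et al.~\cite{sahu} analyze it as an absolute compressor. They also show that it minimizes the total error on a fixed sequence of vectors, a model that omits the feedback of residuals. Further convergence results are given in \cite{dg,lu}. Our error bounds follow this line of work. We know of no earlier matching bounds on the traffic needed to reach a given accuracy.

\noindent\textbf{Bounds for compressed training:} Stich \cite{stich} gives the upper bound for EF with contractive compressors on heterogeneous data, which Theorem~\ref{thm:topk} matches. Huang et al.~\cite{huang} prove lower bounds for a broad class of algorithms with an adversarially chosen compressor. Their bounds have no heterogeneity term. Thomsen et al.~\cite{thomsen} find tight contraction factors for EF on strongly convex problems, also for a worst-case compressor. Our lower bounds concern the hard threshold and Top-$k$ themselves. The exponents $1/2$ and $3/4$ in Table~\ref{tab} also appear in upper bounds on the number of rounds of local SGD \cite{yu}.

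\noindent\textbf{Other forms of feedback:} EF21 \cite{ef21} and EControl \cite{econtrol} remove the dependence on heterogeneity by changing the vector that is compressed, so our lower bounds do not apply to them. Greedy sparsification can also reduce total traffic under structural assumptions, such as rare features \cite{rare}.

\noindent\textbf{Proof techniques:} Answering every query with one gradient and fitting an objective afterwards is the method of Drori and Shamir \cite{ds} and of Chewi et al.~\cite{cbs}. Our markers adapt the noise in fresh coordinates from \cite{ds}. The new ingredients are the split into short and long cycles, its link to dips, and the blocks that turn a low threshold into traffic.

\section{Conclusion}

We determined the worst-case traffic of hard-threshold compression with EF on smooth non-convex problems. Every threshold with few dips, including that of $\gamma$-FedHT, pays the same price for non-IID data as Top-$k$. Avoiding this price takes a number of dips proportional to $L\Delta/\eps^2$, and testing the threshold about once every $1/(L\gamma_t)$ iterations suffices. In the strongly convex case, the gap between unimodal and gated thresholds is exponential. We did not determine the optimal dependence on $\kappa$ in that case. Partial participation, client-specific thresholds and randomized thresholds also remain open.

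\end{document}
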